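# On the Stability of Valid Optimal Assignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal assignments yield a positive semidefinite kernel whenever the base kernel is *strong*, as shown by Kriege, Giscard and Wilson. We determine how much of this survives when the inequality defining strong kernels holds only up to an additive $\delta$. On $N$ objects, the distance per element from the assignment kernel to the nearest valid kernel is $(\frac12+o(1))\,\delta\log_2\log_2N$ in the worst case. Tree approximation gives only $O(\delta\log N)$.

Our main result applies to each base kernel individually. If any valid kernel achieves error $\varepsilon$ on sets of at most two objects, then an average of histogram intersection kernels achieves error $\frac\delta2\log_2\log_2n+O(\varepsilon+\delta)$ on sets of $n$ objects, however large the domain. We construct examples showing that neither the constant $\frac12$ nor the number two can be lowered. For base kernels derived from graph distances, approximate strength need not be assumed: it follows from approximate validity.

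## 1 Introduction

Two structured objects can be compared by pairing their parts as well as possible. Let $\mathcal X$ be a set of $N$ parts and $k:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$ a symmetric function, which we call a *similarity*. For non-empty $X,Y\subseteq\mathcal X$ the *optimal assignment kernel* is

$$K^k(X,Y)=\max_B\sum_{(x,y)\in B}k(x,y),$$

where $B$ ranges over the matchings between $X$ and $Y$ with $\min\{|X|,|Y|\}$ pairs. Despite its name, this function need not be *valid*, that is, positive semidefinite [24]. Kriege, Giscard and Wilson [21] proved that it is valid if $k$ is *strong*, meaning $k(x,y)\ge\min\{k(x,z),k(z,y)\}$ for all $x,y,z$. In that case $k$ is induced by a hierarchy and $K^k$ is a histogram intersection.

Strength is a fragile property, since it requires a tie among the three similarities of every triple. Many natural similarities satisfy the inequality only up to an additive constant $\delta$. Examples are similarities that decrease logarithmically with a distance, and Gromov products of points in a hyperbolic space. We ask how close $K^k$ then is to a valid kernel, and whether some other construction gets substantially closer than hierarchies do.

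To state the problem, let $[\mathcal X]^{\le n}$ be the family of non-empty subsets with at most $n$ elements. The *error* of a kernel $K'$ on this family is

$$\max_{X,Y\in[\mathcal X]^{\le n}}\frac{|K^k(X,Y)-K'(X,Y)|}{\max\{|X|,|Y|\}}.$$

We write $\operatorname{val}_n(k)$ for the least error of a valid kernel. We write $\operatorname{hier}_n(k)$ for the infimum of the error over the kernels $K'=\mathbb E\,K^{\tilde k}$, where $\tilde k$ is a bounded random strong kernel. Both quantities are non-decreasing in $n$, and $\operatorname{val}_n(k)\le\operatorname{hier}_n(k)$ by [21].

**Related work.** Further sufficient conditions for the definiteness of assignment costs are given in [10]. Godard [13] showed that the transportation norm over a metric space embeds isometrically into $L_1$ only for tree metrics. These results concern exact validity.

The relaxed inequality is Gromov's hyperbolicity condition. His tree approximation lemma [14] gives a strong kernel within $O(\delta\log N)$ of $k$, and hence $\operatorname{val}_n(k)=O(\delta\log N)$. We know of no better published bound for this problem, and of no lower bound. Recent refinements of tree approximation [6, 25] control the average error over pairs, which does not control an optimal assignment. Hyperbolic spaces of bounded growth embed into real hyperbolic space up to scaling and additive error [4]. For general hyperbolic graphs, a doubly logarithmic obstruction is known for distance labelling [12].

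There is a large literature on *multiplicative* approximation of assignment costs. Random trees give distortion $O(\log N)$ [5, 8], and Andoni, Indyk and Krauthgamer [1] obtained bounds in terms of the set size and the dimension. Lower bounds were proved by Khot and Naor [18] and, more recently, in [11]. A multiplicative guarantee permits errors proportional to the costs, which may be arbitrarily large compared with $\delta$.

**Our contribution.** Suppose that $k$ violates the strong inequality by at most $\delta$. Our main result (Theorem 1) is

$$\operatorname{val}_2(k)\le\operatorname{val}_n(k)\le\operatorname{hier}_n(k)\le\tfrac\delta2\log_2\log_2n+O(\operatorname{val}_2(k)+\delta)\qquad(n\ge2).$$

It is a lower bound against all valid kernels, for every such $k$: none improves on random hierarchies by more than a constant factor and an additive term of order $\delta\log\log n$. The proof extracts hierarchies from an arbitrary feature map by taking second differences on two-element sets.

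We then show that (i) the constant $\frac12$ is optimal, even for valid base kernels; (ii) the worst case over $N$ objects is $(\frac12+o(1))\,\delta\log_2\log_2N$; and (iii) $\operatorname{val}_2$ cannot be replaced by $\operatorname{val}_1$. The upper bound in (ii) is a short deduction from [8], and the examples adapt constructions from [18, 22]. Finally, for Gromov products of arbitrary graphs we prove that one may take $\delta=O(\operatorname{val}_2(k)+1)$.

## 2 Preliminaries

Throughout, $\mathcal X$ is finite with $N\ge2$ elements, $\log$ denotes the binary logarithm, $t_+=\max\{t,0\}$, and all implicit constants are absolute. A kernel is valid if and only if it has a feature map into a Euclidean space. Sums, products, non-negative multiples and limits of valid kernels are valid, and so is the Gaussian kernel.

A *hierarchy* is a rooted tree with leaf set $\mathcal X$ and vertex weights $\omega(v)\ge0$. It induces the kernel whose value at $x,y$ is the total weight of their common ancestors, where every vertex is its own ancestor. We write $X_v$ for the set of elements of $X$ that have $v$ as an ancestor. We use four published results.

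**Fact 1** (Kriege, Giscard and Wilson [21]). *Every strong kernel $a$ is induced by a hierarchy, and then $K^a(X,Y)=\sum_v\omega(v)\min\{|X_v|,|Y_v|\}$. In particular, $K^a$ is valid.*

**Fact 2** (Frink [9]). *Let $q$ be symmetric, zero on the diagonal and positive elsewhere, with $q(x,y)\le2\max\{q(x,z),q(z,y)\}$ for all $x,y,z$. Then there is a metric $\rho$ with $q/4\le\rho\le q$.*

**Fact 3** (Fakcharoenphol, Rao and Talwar [8]). *There is a constant $c_0\ge1$ such that every metric $\rho$ on $N$ points admits a random ultrametric $\rho'\ge\rho$ with $\mathbb E\rho'(x,y)\le c_0\log N\cdot\rho(x,y)$ for all $x,y$.*

**Fact 4** (Minty [23]). *Let $Z$ be a subset of a metric space $(\mathcal X,\rho)$. Every map $g$ from $Z$ into a Hilbert space with $\|g(x)-g(y)\|^2\le\rho(x,y)$ extends to a map on $\mathcal X$ satisfying the same inequality.*

## 3 Nearly strong kernels and random hierarchies

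This section introduces the relaxed class of base kernels and gives two ways of approximating their assignment kernels by random hierarchies.

**Definition 1** (Nearly Strong Similarity). For $\delta>0$, a similarity $k$ is *$\delta$-strong* if $k(x,y)\ge\min\{k(x,z),k(z,y)\}-\delta$ for all $x,y,z\in\mathcal X$.

Both $\operatorname{val}_n$ and $\operatorname{hier}_n$ scale linearly with $k$, so we may take $\delta=1$ in the proofs. A $1$-strong similarity satisfies

$$k(x,x)\ge k(x,y)-1\quad\text{for all }x,y.\tag{1}$$

Applying Fact 2 to $2^{-k}$, with the diagonal set to zero, gives a metric $\rho$ with

$$2^{-k(x,y)-2}\le\rho(x,y)\le2^{-k(x,y)}\quad\text{for }x\ne y.\tag{2}$$

Conversely, if $d$ is any metric of diameter at most $D$, the triangle inequality shows that

$$k(x,y)=\log\frac{1+D}{1+d(x,y)}\tag{3}$$

is $1$-strong.

A single hierarchy cannot improve on Gromov's bound. For the path $1,\dots,N$, formula (3) with $D=N-1$ gives $k(i,i+1)=\log N-1$ and $k(1,N)=0$. Every strong kernel therefore differs from $k$ somewhere by at least $\frac12(\log N-1)$.

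Random hierarchies do better. Underestimates have to be controlled only for each fixed pair. Overestimates have to be controlled simultaneously for all pairs that an assignment might select.

**Lemma 1.** *Let $k$ be $1$-strong and $\ell,c\ge0$. Let $\sigma$ be a random symmetric function with $\sigma(x,x)=\infty$ and $\sigma(x,y)\ge\min\{\sigma(x,z),\sigma(z,y)\}$ for all $x,y,z$. Suppose that*

*(a) $\mathbb E\,(k(x,y)-\ell-\sigma(x,y))_+\le c$ for all $x\ne y$, and*

*(b) $\mathbb E\max_{x\in X,\,y\in Y,\,x\ne y}(\sigma(x,y)-k(x,y))_+\le c$ for all $X,Y\in[\mathcal X]^{\le n}$, where an empty maximum is zero.*

*Then $\operatorname{hier}_n(k)\le\ell/2+c+1$.*

*Proof.* Define

$$\tilde k(x,y)=\big(\min\{\sigma(x,y)+\ell/2,\ k(x,x),\ k(y,y)\}\big)_+ .$$

The strong inequality holds for $\sigma$ and for $\min\{k(x,x),k(y,y)\}$. It is preserved by pointwise minima and by non-decreasing transformations. Hence $\tilde k$ is a bounded random strong kernel. It agrees with $k$ on the diagonal. Off the diagonal, (1) and $k\ge0$ give

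$$k-\tilde k\le\ell/2+1+(k-\ell-\sigma)_+,\qquad\tilde k-k\le\ell/2+(\sigma-k)_+.$$

Fix $X,Y$ and let $m=\min\{|X|,|Y|\}$. Evaluating $\tilde k$ on a fixed assignment that is optimal for $k$, and using (a), gives $\mathbb EK^{\tilde k}(X,Y)\ge K^k(X,Y)-m(\ell/2+1+c)$. Evaluating $k$ on an assignment that is optimal for $\tilde k$, and using (b), gives $\mathbb EK^{\tilde k}(X,Y)\le K^k(X,Y)+m(\ell/2+c)$. ∎

**Proposition 1.** *Every $\delta$-strong similarity on $N$ objects satisfies $\operatorname{hier}_n(k)\le\frac\delta2\log\log N+O(\delta)$ for all $n$.*

*Proof.* Apply Fact 3 to the metric in (2), and put $\sigma=-\log\rho'$ and $\ell=\log(c_0\log N)$. Off the diagonal, $\sigma\le k+2$. Since $(\log t)_+\le t$, we also have $\mathbb E(k-\ell-\sigma)_+\le2^{k-\ell}\,\mathbb E\rho'\le1$. Lemma 1 applies with $c=2$. ∎

### 3.1 Bounds independent of the domain

To replace $N$ by $n$ we need a Euclidean picture of $k$ at each level of similarity. The following notion is a variant of threshold embeddings [7].

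**Definition 2** (Resolution). A *resolution of width* $L\ge0$ of a similarity $k$ is a family $(g_s)_{s\in\mathbb Z}$ of maps from $\mathcal X$ into Euclidean spaces such that, for all $x\ne y$,

- (R1) $\|g_s(x)-g_s(y)\|^2\le2^{s-k(x,y)}$ for every $s$;
- (R2) $\|g_s(x)-g_s(y)\|\ge\frac12$ whenever $s\ge k(x,y)+L$.

The next proof combines correlated sampling [5, 19] with a union bound over the pairs of two sets, as in [1].

**Lemma 2.** *If a $1$-strong similarity $k$ has a resolution of width $L$, then $\operatorname{hier}_n(k)\le\frac12\log\log n+L+O(1)$ for all $n\ge2$.*

*Proof.* We first show that every finite set $U\subseteq\mathbb R^d$ has a random partition in which two points at distance $t$ satisfy

$$\Pr[\text{separated}]\le t,\qquad\Pr[\text{not separated}]\le e^{-t^2/8}.\tag{4}$$

Let $A_u\subseteq\mathbb R^{d+1}$ be the region between zero and the graph of the standard Gaussian density centred at $u$. It has volume one. Draw independent uniform points from $\bigcup_{u\in U}A_u$, label each $u$ by the first point that lies in $A_u$, and partition $U$ by labels.

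For two points at distance $t$, the regions intersect in volume $I=2\Pr[\mathcal N(0,1)>t/2]$, and the labels agree with probability $I/(2-I)$. This probability is at most $I\le e^{-t^2/8}$. Its complement is at most $2(1-I)\le2t/\sqrt{2\pi}\le t$. This proves (4).

Put $\lambda^2=96\ln n$ and $\ell=\log\lambda^2=\log\log n+O(1)$. Independently for each $s$, partition $\mathcal X$ by applying (4) to the points $\lambda g_s(x)$. Let $\sigma(x,y)$ be the infimum of the levels $s$ at which $x$ and $y$ are separated. A partition that separates $x$ from $y$ separates any $z$ from at least one of them. Thus $\sigma$ satisfies the strong inequality.

Let $x\ne y$. By (R1), level $s$ separates them with probability at most $2^{(s-k(x,y)+\ell)/2}$. Summing the geometric series gives, for $t\ge0$,

$$\Pr[\sigma(x,y)\le k(x,y)-\ell-t]\le4\cdot2^{-t/2}.$$

Integrating over $t$ bounds the expectation in Lemma 1(a) by $12$.

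By (R2), a level $s\ge k(x,y)+L$ fails to separate $x$ and $y$ with probability at most $e^{-\lambda^2/32}=n^{-3}$. For every integer $j\ge1$, independence therefore gives

$$\Pr[\sigma(x,y)>k(x,y)+L+j]\le n^{-3j}.$$

The probability that this happens for any of at most $n^2$ pairs is at most $2^{-j}$. So the expectation in Lemma 1(b) is at most $L+2$, and that lemma applies with $c=L+12$. ∎

## 4 Hierarchies from nearly valid assignment kernels

We now start from an arbitrary valid kernel that approximates $K^k$ on sets of at most two objects, and construct a resolution from it.

Feature vectors of single objects are not enough, because large self-similarities can make any similarity valid. Subtracting the vectors of two objects from the vector of their union cancels this effect. What remains represents the common ancestors of the two objects. For two-element sets $e,f$, not necessarily disjoint, write

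$$k[e,f]=\min_{x\in e,\,y\in f}k(x,y).$$

**Lemma 3.** *Let $k$ be $1$-strong and $\varepsilon=\operatorname{val}_2(k)$. There are vectors $u_e$, one for each two-element set, such that $|\langle u_e,u_f\rangle-k[e,f]|\le7\varepsilon+6$ for all $e,f$.*

*Proof.* Let $\Phi$ be a feature map of a valid kernel with error $\varepsilon$ on $[\mathcal X]^{\le2}$. For $e=\{x,x'\}$ put

$$u_e=\tfrac1{\sqrt2}\big(\Phi(e)-\Phi(\{x\})-\Phi(\{x'\})\big).$$

Fix $e,f$. For a similarity $a$ on $e\cup f$ define

$$Q(a)=\sum_{\emptyset\ne X\subseteq e}\ \sum_{\emptyset\ne Y\subseteq f}(-1)^{|X|+|Y|}K^a(X,Y).$$

Four terms of $Q(k)$ are approximated by $\Phi$ within $\varepsilon$, and the other five within $2\varepsilon$. Hence

$$|2\langle u_e,u_f\rangle-Q(k)|\le14\varepsilon.\tag{5}$$

Suppose that $a$ is strong. By Fact 1,

$$K^a(X,Y)=\sum_v\omega(v)\sum_{j=1}^2\mathbf 1[|X_v|\ge j]\,\mathbf 1[|Y_v|\ge j].$$

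The sum $\sum_{\emptyset\ne X\subseteq e}(-1)^{|X|}\mathbf 1[|X_v|\ge j]$ equals $(-1)^j$ if $|e_v|=2$ and vanishes otherwise. So $Q(a)$ is twice the total weight of the common ancestors of $e\cup f$. That weight is the minimum of $a$ over all pairs from $e\cup f$. By the strong inequality, the minimum is attained in $e\times f$. Thus $Q(a)=2a[e,f]$.

Now let $a(x,y)$ be the maximum, over all walks from $x$ to $y$ in $e\cup f$ with at least one step, of the smallest value of $k$ on a step. Loops are allowed. Concatenation of walks shows that $a$ is strong. For $x\ne y$ three steps suffice, so two applications of Definition 1 give $k\le a\le k+2$. By (1), the same bounds hold on the diagonal.

Compare the expression $Q(\cdot)-2(\cdot)[e,f]$ at $k$ and at $a$. Its positive terms are four values on singletons and one assignment with two pairs. Their sum increases by an amount in $[0,12]$. Its subtracted terms are four assignments with one pair and twice a minimum. Their sum also increases by an amount in $[0,12]$. Since the expression vanishes at $a$, we get $|Q(k)-2k[e,f]|\le12$. Together with (5), this proves the claim. ∎

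At a given level, we represent an object by a pair consisting of itself and a partner at that level. Objects without a partner are isolated and can be handled directly. Restricting to a net and extending by Fact 4 is a device taken from [2, 17].

**Lemma 4.** *Let $k$ be $1$-strong and $\varepsilon=\operatorname{val}_2(k)$. Then $k$ has a resolution of width $476\varepsilon+717$ whose maps take values in the unit ball.*

*Proof.* Fix $s\in\mathbb Z$ and let $\rho_s=2^s\rho$, with $\rho$ as in (2). Then

$$s-2-\log\rho_s(x,y)\le k(x,y)\le s-\log\rho_s(x,y)\quad\text{for }x\ne y.\tag{6}$$

Let $Z\subseteq\mathcal X$ be a maximal set whose distinct elements have $\rho_s$-distance at least $1$. Call $z\in Z$ *crowded* if there is $z^*\in Z\setminus\{z\}$ with $\rho_s(z,z^*)\le32$. In that case fix such a partner, and put $e(z)=\{z,z^*\}$ and $u_z=u_{e(z)}$. By (6) and (1),

$$s-8\le k[e(z),e(z)]\le s.\tag{7}$$

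Let $z\ne z'$ be crowded and $r=\rho_s(z,z')\ge1$. Distinct objects $x\in e(z)$ and $y\in e(z')$ satisfy $\rho_s(x,y)\le r+64\le2^7r$. If $x=y$, then $k(x,y)\ge s-8$ by (7). Using (6), we obtain

$$s-\log r-9\le k[e(z),e(z')]\le k(z,z')\le s-\log r.$$

Expanding the squared distance and applying Lemma 3 yields

$$\big|\,\|u_z-u_{z'}\|^2-2\log r\,\big|\le A,\qquad\text{where }A=18+4(7\varepsilon+6)=28\varepsilon+42.\tag{8}$$

Since the Gaussian kernel is valid, there are unit vectors $g(z)$ for the crowded objects with

$$\langle g(z),g(z')\rangle=\exp\big(-\|u_z-u_{z'}\|^2/(32A)\big).$$

Give every other element of $Z$ a new unit vector, orthogonal to all the others. We claim that any distinct $z,z'\in Z$, with $r=\rho_s(z,z')$, satisfy

$$\|g(z)-g(z')\|^2\le r/16,\qquad\text{and}\qquad\|g(z)-g(z')\|\ge1\ \text{ if }\log r\ge17A.\tag{9}$$

If one of them is not crowded, then $r>32$ and the squared distance is $2$, so both statements hold. If both are crowded, then (8) and $1-e^{-t}\le t$ give

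$$\|g(z)-g(z')\|^2\le\frac{A+2\log r}{16A}\le\frac{1+\ln r}{16}\le\frac r{16}.$$

If moreover $\log r\ge17A$, then (8) gives $\langle g(z),g(z')\rangle\le1/e<\frac12$. This proves (9).

Use Fact 4, with the metric $\rho_s/16$, to extend $g$ to $\mathcal X$. Then project onto the unit ball, which increases no distance and fixes the values on $Z$. Call the result $g_s$. By (2) it satisfies (R1).

For (R2), put $L=17A+3=476\varepsilon+717$ and suppose $s\ge k(x,y)+L$. Then $\rho_s(x,y)\ge2^{L-2}$. By maximality of $Z$ there are $z,z'\in Z$ within $\rho_s$-distance $1$ of $x$ and $y$, respectively. They satisfy $\rho_s(z,z')\ge2^{L-2}-2\ge2^{17A}$. By (9),

$$\|g_s(x)-g_s(y)\|\ge1-\tfrac14-\tfrac14=\tfrac12.\qquad∎$$

Lemmas 2 and 4, applied to $k/\delta$, give the main result.

**Theorem 1.** *For every $\delta$-strong similarity $k$ and every $n\ge2$,*

$$\operatorname{val}_2(k)\le\operatorname{val}_n(k)\le\operatorname{hier}_n(k)\le\tfrac\delta2\log\log n+476\operatorname{val}_2(k)+O(\delta).$$

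The same lemmas identify the base kernels for which $\operatorname{val}_2$ is small: off the diagonal, they are close to the negative logarithm of a Euclidean distance. Define

$$\gamma_\delta(k)=\inf_F\ \max_{x\ne y}\ \big|\,k(x,y)+4\delta\log\|F(x)-F(y)\|\,\big|,$$

where $F$ ranges over the injective maps from $\mathcal X$ into Euclidean spaces.

**Corollary 1.** *For every $\delta$-strong similarity $k$, the three numbers $\operatorname{val}_2(k)+\delta$, $\operatorname{hier}_2(k)+\delta$ and $\gamma_\delta(k)+\delta$ agree up to absolute constant factors.*

*Proof.* Let $(g_s)$ be the resolution from Lemma 4, with width $L$. Following Assouad [3], fix $x_0$ and put $F(x)=\bigoplus_s2^{-s/4}(g_s(x)-g_s(x_0))$. For $x\ne y$ and $t=k(x,y)$,

$$\tfrac14\,2^{-(t+L+1)/2}\le\|F(x)-F(y)\|^2\le\sum_s2^{-s/2}\min\{4,2^{s-t}\}\le20\cdot2^{-t/2}.$$

The lower bound comes from the level $s=\lceil t+L\rceil$. The upper bound also shows that $F$ is well defined, and its image spans a finite-dimensional space. Taking logarithms gives $\gamma_1(k)\le L+O(1)=O(\operatorname{val}_2(k)+1)$.

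Conversely, suppose that $F$ achieves the value $\gamma$, and put $g_s=2^{s/2-\gamma/4}F$. Then

$$2^{s-t/2-\gamma}\le\|g_s(x)-g_s(y)\|^2\le2^{s-t/2}.$$

This is a resolution of width $\gamma$ of the $1$-strong similarity $k/2$. Lemma 2 gives $\operatorname{val}_2(k)\le\operatorname{hier}_2(k)\le2\gamma+O(1)$. ∎

## 5 Lower bounds for valid kernels

We show that Proposition 1 and Theorem 1 are sharp, even when the base kernel is itself valid.

### 5.1 The doubly logarithmic term

The example uses the cosets of a linear code and the Fourier argument of Khot and Naor [18]. To obtain the exact constant, we add enough noise that the non-constant Fourier coefficients contribute only $O(1)$.

**Theorem 2.** *For every $\delta>0$ and all large $n$ there is a valid $\delta$-strong kernel $k$ on at most $n^2$ objects with*

$$\operatorname{hier}_2(k)=O(\delta)\qquad\text{and}\qquad\operatorname{val}_n(k)\ge\big(\tfrac12-o(1)\big)\,\delta\log\log n.$$

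*Proof.* Let $m=2\lfloor\log n\rfloor$. Let $k$ be given by (3) on $\mathcal X=\{0,1\}^m$, with the Hamming distance $d$ and $D=m$. The function $b=m-d$ is a sum of Dirac kernels on the coordinates, so

$$k=\frac1{\ln2}\sum_{j\ge1}\frac1j\Big(\frac b{1+m}\Big)^j$$

is valid. For $x\ne y$, the maps $g_s(x)=(2^s/(1+m))^{1/2}x$ have squared distances between $2^{s-k(x,y)-1}$ and $2^{s-k(x,y)}$. They form a resolution of width $0$, so $\operatorname{hier}_2(k)=O(1)$ by Lemma 2.

Identify $\mathcal X$ with $\mathbb F_2^m$. By the entropy bound, at most $2^{0.34m}$ vectors have weight at most $m/16$. A non-zero vector is orthogonal to $m/2$ independent uniform vectors with probability $2^{-m/2}$. Hence there is a subspace $C$ with $|C|\le2^{m/2}\le n$ such that every non-zero vector of $C^\perp$ has weight greater than $m/16$.

Put $\Lambda=\log(1+m)$ and $f(z)=\Lambda-\log(1+d(z,C))$. Then

$$K^k(x+C,y+C)=|C|\,f(x+y).$$

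Indeed, no pair has similarity above $f(x+y)$, and translation by a lightest vector of $x+y+C$ attains this value on every pair.

A uniform $z$ has $d(z,C)\le m/16$ with probability at most $2^{-0.16m}$, and otherwise $f(z)\le4$. Thus $\mathbb E_zf(z)\le5$ for large $m$.

Let $\Phi$ be a feature map of a valid kernel with error $\varepsilon$. We may assume $\varepsilon\le\Lambda$. The function

$$\kappa(z)=|C|^{-1}\,\mathbb E_x\langle\Phi(x+C),\Phi(x+z+C)\rangle$$

satisfies $|\kappa-f|\le\varepsilon$. Its Fourier expansion is

$$\kappa(z)=\sum_\xi a_\xi(-1)^{\xi\cdot z},\qquad a_\xi=|C|^{-1}\big\|\mathbb E_x(-1)^{\xi\cdot x}\Phi(x+C)\big\|^2\ge0.$$

Invariance under $C$ gives $a_\xi=0$ for $\xi\notin C^\perp$. Moreover, $a_0=\mathbb E_z\kappa(z)\le5+\varepsilon$ and $\sum_\xi a_\xi=\kappa(0)\le2\Lambda$.

Let $t=8\ln\Lambda$, and let $\zeta$ have independent coordinates, each equal to $1$ with probability $t/m\le\frac12$. For non-zero $\xi\in C^\perp$,

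$$\mathbb E(-1)^{\xi\cdot\zeta}=(1-2t/m)^{|\xi|}\le e^{-t/8}=1/\Lambda.$$

Hence $\mathbb E\kappa(\zeta)\le7+\varepsilon$. On the other hand, $\mathbb E\,d(\zeta,C)\le t$, so Jensen's inequality gives $\mathbb E\kappa(\zeta)\ge\Lambda-\log(1+t)-\varepsilon$. Therefore

$$2\varepsilon\ge\Lambda-\log(1+8\ln\Lambda)-7=(1-o(1))\log\log n.\qquad∎$$

The proof uses only sets of one common size, so the lower bound does not rely on comparing sets of different cardinalities.

**Corollary 2.** *Uniformly in $n\ge1$, the suprema of $\operatorname{val}_n(k)$ and of $\operatorname{hier}_n(k)$ over the $\delta$-strong similarities on at most $N$ objects are both $(\frac12+o(1))\,\delta\log\log N$. For $n\ge\sqrt N$ this remains true when $k$ is required to be valid.*

*Proof.* The upper bound is Proposition 1. For $n\ge\sqrt N$, apply Theorem 2 with $\lfloor\sqrt N\rfloor$ in place of $n$. For general $n$, consider the similarity $f(x+y)$ on the cosets in that construction. It has the form (3) for the quotient metric, so it is $1$-strong. The proof of Theorem 2 shows that its distance from every valid kernel on the cosets is at least $(\frac12-o(1))\log\log N$. This bounds $\operatorname{val}_1$, and hence every $\operatorname{val}_n$, from below. ∎

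### 5.2 Two-element sets are necessary

A valid base kernel has $\operatorname{val}_1(k)=0$. Corollary 1 and the expander argument of [22] show that this gives no bound independent of the domain.

**Proposition 2.** *For infinitely many $N$ there is a valid $\delta$-strong kernel on $N$ objects with $\operatorname{val}_2(k)=\Omega(\delta\log\log N)$.*

*Proof.* Take a family of $3$-regular expanders [15]. For every map $F$ from their vertices into a Euclidean space, the mean of $\|F(x)-F(y)\|^2$ over all pairs is at most a constant times its mean over the edges.

Let $d$ be the graph distance. Put $k(x,y)=\log(N/d(x,y))$ for $x\ne y$, and $k(x,x)=N\log N$. This similarity is $1$-strong by the triangle inequality, and valid by diagonal dominance.

If $F$ achieves the value $\gamma$ in the definition of $\gamma_1(k)$, then $\|F(x)-F(y)\|^2$ is within a factor $2^{\gamma/2}$ of $\sqrt{d(x,y)/N}$. For large $N$, at least half of all pairs have $d(x,y)\ge\frac12\log N$. Comparing the two means gives $2^\gamma=\Omega(\sqrt{\log N})$. The claim follows from Corollary 1. ∎

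## 6 Base kernels from graph distances

So far approximate strength has been an assumption. For a natural family of base kernels it is a consequence of approximate validity.

Let $G$ be a connected graph with shortest-path distance $d$ and a root $o$. Its *Gromov product* is the similarity

$$k_G(x,y)=\tfrac12\big(d(o,x)+d(o,y)-d(x,y)\big).$$

If $G$ is a tree, this is the depth of the lowest common ancestor, which is a strong kernel. In general, for $|X|=|Y|$,

$$2K^{k_G}(X,Y)=\sum_{x\in X}d(o,x)+\sum_{y\in Y}d(o,y)-W(X,Y),\tag{10}$$

where $W(X,Y)$ is the least total distance of a bijection between $X$ and $Y$.

Four vertices can be split into two pairs in three ways. Let $S_1\le S_2\le S_3$ be the corresponding sums of two distances. In a tree, $S_2=S_3$. Like Vert [24], we test validity on the six pairs formed from four objects.

**Lemma 5.** *With $\varepsilon=\operatorname{val}_2(k_G)$, any four vertices satisfy $(S_3-S_2)^2\le128\,\varepsilon\,(S_3-S_1)$.*

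*Proof.* Assume $S_3>S_2$. By the triangle inequality the four vertices are then distinct. Let $\theta=(S_3-S_2)/(S_3-S_1)\in(0,1]$. Give both pairs of the $i$-th splitting the coefficient $\alpha_i$, where $(\alpha_1,\alpha_2,\alpha_3)=(\theta,1,-1-\theta)$. The six coefficients sum to zero, and their absolute values sum to at most $8$.

The value of $W$ between the two pairs of one splitting is the smaller of the other two sums. For intersecting pairs, $W(\{a,b\},\{a,c\})=d(b,c)$. So the four values of $W$ between two different splittings add up to twice the sum of the third splitting. By (10),

$$\begin{aligned}-\sum_{X,Y}\alpha_X\alpha_YK^{k_G}(X,Y)&=\alpha_1^2S_2+(\alpha_2^2+\alpha_3^2)S_1+2\alpha_1\alpha_2S_3+2\alpha_1\alpha_3S_2+2\alpha_2\alpha_3S_1\\&=2\theta(S_3-S_2)-\theta^2(S_2-S_1)\ \ge\ \theta(S_3-S_2).\end{aligned}$$

On these six sets, $K^{k_G}$ is within $2\varepsilon$ of a valid kernel. The left-hand side is therefore at most $8^2\cdot2\varepsilon$. ∎

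The spread $S_3-S_1$ can be arbitrarily large, so Lemma 5 does not yet bound $S_3-S_2$. Shortest paths allow us to move to quadruples of small spread.

**Theorem 3.** *For every connected rooted graph $G$, the similarity $k_G$ is $\big(3456\operatorname{val}_2(k_G)+\frac12\big)$-strong. Consequently, for $n\ge4$,*

$$\operatorname{hier}_n(k_G)=O\big((\operatorname{val}_2(k_G)+1)\log\log n\big).$$

*Proof.* Write $k=k_G$ and $\varepsilon=\operatorname{val}_2(k)$. Note that $k(x,y)\le\min\{d(o,x),d(o,y)\}$. Consider all configurations consisting of vertices $x,y$, an integer $0\le t\le k(x,y)$, and vertices $p,q$ at distance $t$ from $o$ on shortest paths from $o$ to $x$ and to $y$, respectively. Let $\Delta$ be the largest value of $d(p,q)$, and fix a configuration attaining it.

We may assume $k(x,y)\le t+\Delta$. Otherwise, replace $x,y$ by the vertices at distance $t+\Delta$ from $o$ on the same paths. These are at most $\Delta$ apart, by the definition of $\Delta$. Their Gromov product therefore lies in $[t,t+\Delta]$.

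Let $\beta=\sqrt{384\,\varepsilon\Delta}$. By Lemma 5, every quadruple of spread at most $3\Delta$ has $S_3-S_2\le\beta$. Suppose that $\Delta>3\beta$, and put $a=d(p,x)$ and $b=d(q,y)$.

The three sums for $o,p,q,y$ are

$$t+b,\qquad t+d(p,y),\qquad t+b+\Delta.$$

Since $|d(p,y)-b|\le\Delta$, the last is the largest and the spread is at most $2\Delta$. The first is more than $\beta$ below the largest, so $d(p,y)\ge b+\Delta-\beta$. By symmetry, $d(q,x)\ge a+\Delta-\beta$.

Next, $d(x,y)=a+b+2t-2k(x,y)$ lies in $[a+b-2\Delta,\,a+b]$. After subtracting $a+b$, the three sums for $p,q,x,y$ are therefore zero, a number in $[-\Delta,\Delta]$, and a number in $[2\Delta-2\beta,\,2\Delta]$. Their spread is at most $3\Delta$, yet $S_3-S_2\ge\Delta-2\beta>\beta$. This is a contradiction. Hence $\Delta\le3\beta$, which gives $\Delta\le3456\,\varepsilon$.

Finally, let $x,y,z$ be arbitrary and $t=\lfloor\min\{k(x,z),k(z,y)\}\rfloor$. Choose vertices $p_x,p_y,p_z$ at distance $t$ from $o$ on shortest paths to $x,y,z$. Then $d(p_x,p_y)\le d(p_x,p_z)+d(p_z,p_y)\le2\Delta$. It follows that

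$$d(x,y)\le d(o,x)+d(o,y)-2t+2\Delta,$$

that is, $k(x,y)\ge t-\Delta$. Since $2k$ is integer-valued, rounding down lost at most $\frac12$. This proves the first claim, and the second follows from Theorem 1. ∎

Assignment costs on trees can be computed exactly in linear time [20]. Theorem 3 is an approximate converse to the use of trees. If the assignment kernel of a graph metric is close to any valid kernel, then random hierarchies already approximate it.

## 7 Conclusions and future work

For nearly strong base kernels, the distance from the optimal assignment kernel to validity is determined by sets of at most two objects, up to a constant factor and an additive term $\frac\delta2\log\log n+O(\delta)$. The leading constant of this term is optimal. Averaging the kernels of [21] over random hierarchies attains the bound, and in the worst case no valid kernel improves on it even in the leading constant.

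We have not determined whether $\operatorname{hier}_n(k)=O(\operatorname{val}_n(k)+\delta)$ holds uniformly in $n$. Theorem 1 gives this for bounded $n$, and whenever $\operatorname{val}_n(k)=\Omega(\delta\log\log n)$. The constants $476$ and $3456$ were not optimized, and we have not studied how many hierarchies are needed in practice.
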